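\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\kB}{\mathcal{B}}
\newcommand{\kK}{\mathcal{K}}
\newcommand{\kL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{rem}[lem]{Remark}

\title{Persistence of a random polynomial from evolutionary game theory with biased or dependent log-concave payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can, Duong and Pham showed that $\sum_i\binom ni a_ix^i$, with i.i.d.\ standard normal $a_i$, is positive on $(0,\infty)$ with probability $p_n=e^{-(\pi b+o(1))\sqrt n}$. We study how far this formula extends and what replaces it, for coefficients built from i.i.d.\ noise with a log-concave density. Suppose first that the noise is added to a Lipschitz bias, which it can overcome and which is negative on finitely many intervals. Then $\log p_n$ is a linear term plus an explicit term of order $\sqrt n(\log n)^{3/2}$ that does not depend on the noise law. For centered moving averages whose bounded spectral density vanishes like $|\lambda|^{2\alpha}$ at the origin, we prove $\log p_n=-\frac13\alpha^{3/2}\sqrt n\,(\log n+\log\log n+O(1))^{3/2}$. This covers random common-interest games. A centered stationary Gaussian sequence with finite range of dependence obeys the original formula if and only if its covariances have nonzero sum.
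\end{abstract}

{\small\noindent\textbf{Key words and phrases.} persistence probability, random Bernstein polynomials, random games, log-concavity, small ball estimates.

\noindent\textbf{AMS subject classification.} 26C10, 60F10, 60G10, 91A22.}

\section{Introduction}
\subsection{Motivation}
This paper concerns the persistence probability
\[
p_n=\pp\big(f_n(x)>0\ \ \forall x>0\big),\qquad f_n(x)=\sum_{i=0}^n\binom ni a_ix^i .
\]
For i.i.d.\ standard normal coefficients, Can, Duong and Pham \cite{CDP} proved that
\begin{equation}\label{cdp}
\log p_n=-(\pi b+o(1))\sqrt n,
\end{equation}
where $b$ is the persistence exponent of the centered stationary Gaussian process with correlation $e^{-t^2/4}$. They close by proposing to relax the requirement that the $a_i$ be independent and identically distributed. We examine both halves of that requirement.

One reason to do so comes from the theory of random polynomials. For Kac polynomials with centered i.i.d.\ coefficients, the persistence exponent does not depend on the coefficient law. This was proved in \cite{DPSZ} when all moments are finite and in \cite{GM} under finite variance. For Gaussian elliptic and Weyl polynomials, decay on the scale $\sqrt n$ was predicted in \cite{SM} and established in \cite{DM,CP}. These results might suggest that \eqref{cdp} is robust. Stationary Gaussian processes suggest caution, since their persistence on $[0,T]$ depends on the spectral density at the origin. A positive and finite density gives an exponent that varies continuously with the spectrum \cite{FFMuk}, and a pole gives slower decay \cite{FFN,FFMui}. For a zero of finite order, Feldheim, Feldheim and Nitzan \cite{FFN} obtained the upper bound $e^{-cT\log T}$, with a lower bound of the same form in discrete time only. Those theorems do not apply to $f_n$, which is not stationary. For $f_n$ we find the exact constant and the next term, also for non-Gaussian coefficients.

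Another reason comes from game theory. The positive zeros of $f_n$ are the internal equilibria of an $(n+1)$-player game with payoff differences $a_i$; see Appendix \ref{app}. The model of \cite{CDP} is noise added to a neutral game. If the underlying game is not neutral, the $a_i$ have nonzero means. If the members of a group share a payoff, neighbouring $a_i$ are negatively correlated. Correlated payoffs were considered in \cite{DTHa}, for the expected number of equilibria, and \cite{DTHb} gives integral formulas and general bounds for the distribution of that number. We know of no earlier asymptotic formula for $p_n$ in either situation.

\subsection{The main results of the paper}
Throughout, $(\xi_j)_{j\in\Z}$ are i.i.d.\ random variables \emph{with a log-concave density}, mean $0$ and variance $1$. Normal and uniform variables are examples. We write
\[
\Lambda(t)=\log\E e^{t\xi_0},\qquad \Lambda^*(x)=\sup_t\,(tx-\Lambda(t)),\qquad \omega(dy)=\frac{dy}{\pi\sqrt{y(1-y)}}\ \text{ on }[0,1].
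\]
Our first theorem treats independent coefficients with a bias.

\begin{theo}\label{thb}
Let $\mu:[0,1]\to\R$ be Lipschitz and let $\mu_-=\max(-\mu,0)$. Assume that $\Omega=\{\mu<0\}$ is a finite union of intervals and that $\pp(\xi_0>\max\mu_-)>0$. If $a_i=\mu(i/n)+\xi_i$, then
\[
\log p_n=-n\int_0^1\Lambda^*(\mu_-(y))\,dy-\frac{\omega(\Omega)+o(1)}{6\sqrt2}\,\sqrt n\,(\log n)^{3/2}.
\]
\end{theo}

The first term is the large deviation cost of making the game neutral on $\Omega$. One might expect the remaining cost to be of order $\sqrt n$, as in \eqref{cdp}. When $\Omega\neq\emptyset$ it is larger, and it depends only on the set $\Omega$.

Our second theorem treats dependent coefficients. For $u\in\ell^2(\Z)$, put $\hat u(\lambda)=\sum_ju_je^{\ii j\lambda}$, $|\lambda|\le\pi$. We assume that
\begin{equation}\label{ma}
a_i=\sum_{j\in\Z}\psi_j\xi_{i+j},\qquad 0\ne\psi\in\ell^2(\Z)\text{ real},\qquad w=|\hat\psi|^2\text{ bounded}.
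\end{equation}
The function $w$ is the spectral density of $(a_i)$. Every nonzero centered stationary Gaussian sequence with a bounded spectral density has this form in law. We write $A\asymp B$ when $A/B$ lies between two positive constants.

\begin{theo}\label{thd}
Assume \eqref{ma}. The following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] If $\xi_0$ is normal and $w$ is continuous and positive at $0$, then \eqref{cdp} holds.
\item[(ii)] If $w(\lambda)\asymp|\lambda|^{2\alpha}$ near $0$ for some $\alpha>0$, then
\[
\log p_n=-\frac{\alpha^{3/2}}3\sqrt n\,\big(\log n+\log\log n+O(1)\big)^{3/2}.
\]
\item[(iii)] If $\log(1/w(\lambda))\asymp|\lambda|^{-\beta}$ near $0$ for some $\beta>0$, then $-\log p_n\asymp n^{(1+4\beta)/(2+2\beta)}$.
\item[(iv)] With no further assumption, $-\log p_n=O(n^2)$.
\end{itemize}
\end{theo}

Part (iii) produces every power in $(1/2,2)$, so the power in (iv) cannot be lowered. For normal $\xi_0$, part (iv) already follows from \cite{KK}, where the same bound is proved for the event that all $a_i$ are positive.

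\begin{cor}\label{cor}
\begin{itemize}
\item[(a)] Let $(a_i)$ be a nonzero centered stationary Gaussian sequence with $\E a_0a_i=0$ for all large $|i|$. Then \eqref{cdp} holds if and only if $\sum_{i\in\Z}\E a_0a_i\ne0$.
\item[(b)] An $(n+1)$-player two-strategy common-interest game whose payoffs are i.i.d.\ with a log-concave density has no internal equilibrium with probability
\[
\exp\Big(-\tfrac13\sqrt n\,\big(\log n+\log\log n+O(1)\big)^{3/2}\Big).
\]
\end{itemize}
\end{cor}

In (b) we have $a_i=\xi_{i+1}-\xi_i$. Thus \eqref{cdp} can fail for identically distributed normal coefficients in which only neighbours are correlated.

Theorems \ref{thb} and \ref{thd}(ii) share one mechanism. In both, it is expensive to raise the average of the polynomial, so a positive polynomial has to be very small. We bound the probability of this from above by the volume of a polytope and from below by an entropy inequality. Each bound is a determinant, and we evaluate both in the Legendre basis.

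The strategy of turning positivity into a small ball event, and of combining a shift with a small ball event for the lower bound, comes from \cite{FFN}. The proof of Theorem \ref{thd}(i) adapts the comparison arguments of \cite{FFMuk}. The relation between entropy and log-concave densities that we use is well known, see \cite{BM}. Powers of logarithms in small ball estimates for smooth processes appear in \cite{AILZ}.

\subsection{Organization of the paper}
The two determinant bounds are established in Section \ref{pre}. We apply them to biased coefficients in Section \ref{sb} and to dependent coefficients in Section \ref{sd}. Section \ref{sum} lists open questions, and Appendix \ref{app} describes the games.

\section{Preliminaries}\label{pre}
We take $n$ large. Positive constants $c,C$ may depend on the law of $\xi_0$, on $\mu$ or $\psi$, and on parameters declared fixed. The Euclidean norm is $|\cdot|$, and $\preceq$ is the order of quadratic forms.

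Let $B_i(y)=\binom niy^i(1-y)^{n-i}$. For $u\in\R^{n+1}$ put $\kB_nu=\sum_iu_iB_i$, and let $S\phi=(\int_0^1\phi B_i)_{0\le i\le n}$ be the adjoint map. Write $a=(a_0,\dots,a_n)$ and $F=\kB_na$. Since $F(y)=(1-y)^nf_n(y/(1-y))$, we have
\[
p_n=\pp(F>0\text{ on }(0,1)).
\]

Let $P_j$ be the orthonormal Legendre polynomials on $[0,1]$. Derriennic \cite{Der} showed that they diagonalize the Bernstein--Durrmeyer operator $(n+1)\kB_nS$, namely
\begin{equation}\label{ker}
\sum_{i=0}^nB_i(y)B_i(z)=\frac1{n+1}\sum_{j=0}^n\sigma_j^2P_j(y)P_j(z),\qquad \sigma_j^2=\prod_{l=1}^j\frac{n+1-l}{n+1+l}.
\end{equation}
So the vectors $SP_j$, $j\le n$, are orthogonal and $|SP_j|^2=\sigma_j^2/(n+1)$. We have $\log\frac{1+x}{1-x}\ge2x$ on $[0,1)$ and $\log\frac{1+x}{1-x}\le2x+x^3$ on $[0,\frac12]$. Therefore
\begin{equation}\label{sig}
\sigma_j^2\le e^{-j^2/n}\quad(j\le n),\qquad \sigma_j^2\ge e^{-1-j^2/n-j^4/n^3}\quad(j\le n/2).
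\end{equation}
Since $\|P_j\|_\infty=\sqrt{2j+1}$, it follows that for every $M\ge1$
\begin{equation}\label{trunc}
\Big\|\kB_nu-\sum_{j\le \min(M,n)}\langle u,SP_j\rangle P_j\Big\|_\infty\le2n|u|e^{-M^2/(2n)} .
\end{equation}

We use the angular variable $y(\theta)=\sin^2(\theta/2)$, in which $\omega$ becomes $d\theta/\pi$ on $[0,\pi]$. Given an integer $M\geq1$, set $N=2M$ and
\[
\theta_l=\frac{(2l-1)\pi}{2N},\qquad y_l=y(\theta_l),\qquad s_l=\sin\theta_l\qquad(1\le l\le N).
\]
Recall that $\prod_ls_l=2^{1-N}$.

\begin{lem}\label{samp}
\begin{itemize}
\item[(i)] There is an absolute constant $C_0$ such that every polynomial $p$ of degree at most $M$ satisfies
\[
|p(y(\theta))|\le C_0\max_l\frac{|p(y_l)|}{(1+N|\theta-\theta_l|)^2},\qquad 0\le\theta\le\pi .
\]
\item[(ii)] For each integer $q\ge0$ and all $j,\theta$, we have $|\sin^{2q+1}\theta\;P_j^{(q)}(y(\theta))|\le C_q(j+1)^q$.
\end{itemize}
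\end{lem}
\begin{proof}
(i) Fix a smooth $\chi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, and put $V(t)=\sum_j\chi(j/M)e^{\ii jt}$. By Poisson summation, $|V(t)|\le CM(1+M|t|)^{-4}$ for $|t|\le\pi$. The mean over the circle of $t\mapsto p(y(t))V(\theta-t)$ is $p(y(\theta))$. This trigonometric polynomial has degree less than $2N$, so its mean is its average over the $2N$ equally spaced points $\pm\theta_l$. On the circle, $-\theta_l$ is no closer to $\theta$ than $\theta_l$ is. Since $\sum_l(1+N|\theta-\theta_l|)^{-2}\le C$, the claim follows.

(ii) Call the function $T_q(\theta)$. It is a trigonometric polynomial of degree at most $j+q+1$, and $|T_0|\le2$ by \cite[Theorem 7.3.3]{Sz}. Moreover $T_{q+1}=2\sin\theta\,T_q'-2(2q+1)\cos\theta\,T_q$. Now use induction and Bernstein's inequality $\|T_q'\|_\infty\le(j+q+1)\|T_q\|_\infty$.
\end{proof}

For the next two propositions, $a$ is the coefficient vector of either theorem and $\Sigma$ is its covariance matrix. By log-concavity, the set where $\Lambda$ is finite is an open interval, which $\Lambda'$ maps diffeomorphically onto the interior of the support of $\xi_0$. Near the origin, $\Lambda(t)\le t^2$ and $\Lambda^*(x)\le x^2$. A \emph{tilt} is a probability measure $\qq$ with
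\[
\frac{d\qq}{d\pp}=\exp\sum_j\big(t_j\xi_j-\Lambda(t_j)\big),
\]
where $\sum t_j^2<\infty$ and the $t_j$ lie in a fixed compact subset of that interval. Under $\qq$ the $\xi_j$ are independent, with densities and variances bounded by $C$. In particular, the covariance matrix of $a$ under $\qq$ is $\preceq C\Sigma$. The relative entropy is $H(\qq|\pp)=\sum_j\Lambda^*(\E_\qq\xi_j)$.

\begin{prop}\label{up}
Let $\phi\ge0$ be bounded and measurable, let $m\ge1$, and let
\[
\Gamma=\big(\langle\Sigma S(\phi P_j),S(\phi P_l)\rangle\big)_{0\le j,l<m}.
\]
For every tilt $\qq$ and every $\rho>0$,
\[
\E_\qq\exp\Big(-\rho\int_0^1|F|\phi\Big)\le C^m\det\Big(I+\frac{\rho^2}m\Gamma\Big)^{-1/2}.
\]
\end{prop}
\begin{proof}
Let $\nu_1,\dots,\nu_d$ be the eigenvalues of $\Gamma$ exceeding $m/\rho^2$. The determinant is at most $2^m\prod_{s\le d}(\rho^2\nu_s/m)$, so we may assume $d\ge1$. Let $\Pi$ be the orthogonal projection onto the span $E$ of the corresponding eigenvectors, and put $X=\Pi(\int F\phi P_j)_{j<m}$.

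We use the following form of \cite[Theorem 1.1]{RV}. If a finite random vector has independent coordinates with densities bounded by $C$, then its image under a matrix $U$ with $d$ independent rows has density at most $(C')^d\det(UU^T)^{-1/2}$. Conditioning on the $\xi_j$ outside a sufficiently large finite set, we see that under $\qq$ the density of $X$ in $E$ is at most $C^d\prod_s\nu_s^{-1/2}$.

Take $M=m$ and $x_l=\Pi(P_j(y_l))_{j<m}$. Lemma \ref{samp}(i), applied to $\sum z_jP_j$ with $z\in E$, shows that the $x_l$ span $E$ and that
\[
|\langle X,z\rangle|\le C_0\Big(\int|F|\phi\Big)\max_l|\langle x_l,z\rangle| .
\]
Hence $\|X\|_\kK\le C_0\int|F|\phi$, where $\|\cdot\|_\kK$ is the norm with unit ball $\kK=\mathrm{conv}\{\pm x_l\}$.

By Carath\'eodory's theorem, $\kK$ is covered, up to a null set, by at most $3^N$ simplices whose vertices are $0$ and $d$ points $\pm x_l$ with distinct indices. Lemma \ref{samp}(ii) gives $|x_l|\le C\sqrt m/s_l$. So each simplex has volume at most $2^N(C\sqrt m)^d/d!$, and
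\[
\int_Ee^{-\rho\|x\|_\kK/C_0}dx=d!\,\mathrm{vol}(\kK)\,(C_0/\rho)^d\le C^m(\sqrt m/\rho)^d .
\]
Multiplying by the density bound completes the proof.
\end{proof}

\begin{prop}\label{low}
Fix an integer $q\ge0$. Let $0<\eps\le1$, $M=\lceil\sqrt{2n\log(n^6/\eps)}\rceil$, $N=2M$ and $\eps_1,\dots,\eps_N\ge\eps$. Let $K$ be the covariance matrix of $(F(y_l))_{l\le N}$ under $\pp$, and let $D=\diag(s_l^{2q+1}/\eps_l)$. Suppose that a tilt $\qq$ satisfies $\max_{0\le i\le n}|\E_\qq a_i|\le C$ and
\begin{equation}\label{room}
\E_\qq F(y(\theta))>\eps+C_0\max_l\frac{\eps_l}{(1+N|\theta-\theta_l|)^2},\qquad0\le\theta\le\pi .
\end{equation}
Then
\[
p_n\ge e^{-H(\qq|\pp)-CN}\det(I+DKD)^{-1/2}-e^{-n^3}.
\]
\end{prop}
\begin{proof}
Put $h=\E_\qq a$ and $X_l=\kB_n(a-h)(y_l)/\eps_l$. Let $Y=X+U$, where $U$ is uniform on $[-1,1]^N$ and independent of the $\xi_j$ under both measures. Under $\pp$, the vector $Y$ has density $g(x)=2^{-N}\pp(\|X-x\|_\infty\le1)$. Log-concavity of measures is preserved by products, affine maps and weak limits. So the law of $X$ is log-concave, and hence so is the function $g$.

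Since $\E_\qq Y=0$, Jensen's inequality gives
\[
\log g(0)\ge\E_\qq\log g(Y)=-\mathrm{Ent}_\qq(Y)-H(\qq_Y|\pp_Y),
\]
where $\mathrm{Ent}$ is differential entropy and $\qq_Y,\pp_Y$ are the laws of $Y$. We have $H(\qq_Y|\pp_Y)\le H(\qq|\pp)$. Gaussian laws maximize entropy for a given covariance, so with $D_0=\diag(1/\eps_l)$,
\[
\mathrm{Ent}_\qq(Y)\le CN+\tfrac12\log\det(I+D_0KD_0).
\]
Write $D=WD_0$. Then $W\preceq I$ and $\det W\ge e^{-CN}$, whence
\[
\det(I+D_0KD_0)=(\det W)^{-2}\det(W^2+DKD)\le e^{CN}\det(I+DKD).
\]
Thus $\pp(\|X\|_\infty\le1)\ge e^{-H(\qq|\pp)-CN}\det(I+DKD)^{-1/2}$.

The $a_i$ have uniformly exponential tails, so $\pp(|a-h|>n^4)\le e^{-n^3}$. If $|a-h|\le n^4$, then by \eqref{trunc} the function $\kB_n(a-h)$ is uniformly within $2\eps/n$ of a polynomial of degree at most $M$. If also $\|X\|_\infty\le1$, Lemma \ref{samp}(i) bounds $|F-\E_\qq F|$ by the right side of \eqref{room}. Then $F>0$ on $[0,1]$.
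\end{proof}

The last lemma will bound the determinant in Proposition \ref{low}.

\begin{lem}\label{flag}
Let $0\le\kappa\le2$ and $k,L,n'\ge1$. Let $V_0\subset V_1\subset\cdots$ be subspaces of $\R^N$ with $\dim V_j\le\kappa j+k$. If $K_j\succeq0$ has range in $V_j$ and $\tr K_j\le e^{L-j^2/n'}$, then
\[
\log\det\Big(I+\sum_{j\ge0}K_j\Big)\le\tfrac23\kappa\sqrt{n'}\,L^{3/2}+C\big(kL+\sqrt{n'L}\big).
\]
\end{lem}
\begin{proof}
Put $\tau_j=e^{L-j^2/n'}$ and $V_{-1}=\{0\}$. Let $T$ act as $1+\tau_j$ on $V_j\ominus V_{j-1}$, and as the identity on the orthogonal complement of all the $V_j$. For positive definite $A$ we have $\log\det A\le\log\det T+\tr(T^{-1}A-I)$. Here $T^{-1}\preceq I$, and $T^{-1}\preceq(1+\tau_j)^{-1}I$ on $V_j$. So the left side of the claim is at most $\log\det T+\sum_j\min(1,\tau_j)$. Summation by parts gives
\[
\log\det T\le k\log(1+\tau_0)+\kappa\sum_{j\ge1}\log(1+\tau_j).
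\]
Finally, $\log(1+\tau_j)\le(L-j^2/n')_++\min(1,\tau_j)$, while $\sum_{j\ge1}(L-j^2/n')_+\le\frac23\sqrt{n'}L^{3/2}$ and $\sum_j\min(1,\tau_j)\le C\sqrt{n'L}$.
\end{proof}

\section{Proof of Theorem \ref{thb}}\label{sb}
Here $\Sigma=I$. We write $\mathcal I=\int_0^1\Lambda^*(\mu_-)$ and tilt only $\xi_0,\dots,\xi_n$.

\subsection{The upper bound}
We may assume $\Omega\ne\emptyset$. The function $t(y)=(\Lambda')^{-1}(\mu_-(y))$ is Lipschitz, nonnegative, and positive on $\Omega$. It satisfies $t\mu+\Lambda(t)=-\Lambda^*(\mu_-)$. Let $\qq$ be the tilt with $t_i=(n+1)\int tB_i$, so that $\sum_it_ia_i=(n+1)\int tF$. The probability density $(n+1)B_i$ has mean $i/n+O(1/n)$ and variance $O(1/n)$. Hence $t_i=t(i/n)+O(n^{-1/2})$, and
\[
\sum_i\big(t_i\mu(i/n)+\Lambda(t_i)\big)=-n\mathcal I+O(\sqrt n).
\]
Fix $0<\kappa<\omega(\Omega)$. Choose a finite union $\Omega'\subset\Omega\cap(0,1)$ of closed intervals with $\omega(\Omega')=\kappa+2\eta$ for some $\eta>0$. Since $t\ge c$ on $\Omega'$, the change of measure gives
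\begin{equation}\label{b1}
p_n\le e^{-n\mathcal I+O(\sqrt n)}\,\E_\qq\exp\Big(-cn\int_{\Omega'}|F|\Big).
\end{equation}

We apply Proposition \ref{up} with $\phi=1_{\Omega'}$, $\rho=cn$ and $m=\lfloor\sqrt{(n\log n)/2}\rfloor$. The matrix $T_j=(\int_{\Omega'}P_iP_l)_{i,l<j}$ satisfies $0\preceq T_j\preceq I$. By Laplace's asymptotic formula \cite[Theorem 8.21.2]{Sz}, $\tr T_j/j\to\omega(\Omega')$. So for all $j$ beyond some $j_0$, at least $\kappa j$ eigenvalues of $T_j$ are at least $\eta$. For $j\le m$ and $z\in\R^j\subset\R^m$, the orthogonality of the $SP_i$ gives
\[
\langle\Gamma z,z\rangle=\Big|S\Big(\phi\sum_lz_lP_l\Big)\Big|^2\ge\frac{\sigma_j^2}{n+1}|T_jz|^2 .
\]
By the min-max principle, the $s$-th largest eigenvalue of $\Gamma$ is at least $\eta^2\sigma^2_{\lceil s/\kappa\rceil}/(n+1)$ for $\kappa j_0\le s\le\kappa m$. Since $\rho^2/(m(n+1))=n^{1/2+o(1)}$, \eqref{sig} yields
\[
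\log\det\Big(I+\frac{\rho^2}m\Gamma\Big)\ge\sum_{s\le\kappa m}\Big(\frac{\log n}2-\frac{s^2}{\kappa^2n}\Big)-o(m\log n)=\frac{\kappa+o(1)}{3\sqrt2}\sqrt n(\log n)^{3/2}.
\]
Inserting this in \eqref{b1} and letting $\kappa\uparrow\omega(\Omega)$ proves the upper bound.

\subsection{The lower bound}
Fix a small $\delta>0$. Let $U_\delta\subset\R$ be the open $\delta$-neighbourhood of $\{\theta\in[0,\pi]:y(\theta)\in\Omega\}$. We use Proposition \ref{low} with $q=0$ and $\eps=n^{-1/2}$, so $N\asymp\sqrt{n\log n}$. Take $\eps_l=n^{-1/2}$ if $\theta_l\in U_{2\delta}$, and $\eps_l=n^{-1/4}$ otherwise. Define $\qq$ by
\[
\E_\qq\xi_i=\begin{cases}\mu_-(i/n)+2(C_0+2)n^{-1/2},&i/n\in\Omega,\\ 2(C_0+2)n^{-1/4},&i/n\notin\Omega.\end{cases}
\]
Then $H(\qq|\pp)=n\mathcal I+O(\sqrt n)$.

We have $\E_\qq F\ge(C_0+2)n^{-1/2}$ everywhere. By Chebyshev's inequality for the binomial law, $\E_\qq F(y(\theta))\ge(C_0+2)n^{-1/4}$ for $\theta\notin U_\delta$. The right side of \eqref{room} is at most $(C_0+1)n^{-1/2}$ on $U_\delta$ and at most $(C_0+1)n^{-1/4}$ elsewhere. So \eqref{room} holds.

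By \eqref{ker},
\[
DKD=\sum_{j\le n}\frac{\sigma_j^2}{n+1}z_jz_j^T,\qquad z_j=\big(s_lP_j(y_l)/\eps_l\big)_{l\le N}.
\]
Fix a smooth $\chi$, equal to $1$ on $U_{2\delta}$ and compactly supported in $U_{3\delta}$. On each component $J$ of $U_{3\delta}$, expand $\chi(\theta)\sin\theta\,P_j(y(\theta))$ in a Fourier series of period $|J|$, and discard the frequencies of modulus above $j+1+n^{1/4}$. The function $\sin\theta\,P_j(y(\theta))$ is a trigonometric polynomial of degree $j+1\le n+1$ with bounded coefficients, and the Fourier transform of $\chi1_J$ decays faster than any power. So the discarded part is uniformly $O(1/n)$. The retained part lies in a space of dimension at most $|J|(j+1+n^{1/4})/\pi+1$, and these spaces increase with $j$.

Let $z_j'$ be the vector of values of the retained part at the nodes in $U_{2\delta}$, multiplied by $\sqrt n$ and completed by zeros. Put $z_j''=z_j-z_j'$ and $\kappa=|U_{3\delta}|/\pi$. Then $z_j'\in V_j$ for an increasing family of subspaces, and
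\[
\dim V_j\le\kappa j+Cn^{1/4},\qquad|z_j'|^2\le CNn,\qquad|z_j''|^2\le CN\sqrt n .
\]
We have $z_jz_j^T\preceq2z_j'z_j'^T+2z_j''z_j''^T$. Also $\log\det(I+A+A')\le\log\det(I+A)+\tr A'$ for $A,A'\succeq0$. As $\sum_j\sigma_j^2\le C\sqrt n$, the vectors $z_j''$ contribute $O(N)$. Lemma \ref{flag} applies to the rest with $n'=n$ and $L=\log(CN)=(\frac12+o(1))\log n$. Therefore
\[
\log\det(I+DKD)\le\frac{\kappa+o(1)}{3\sqrt2}\sqrt n(\log n)^{3/2}.
\]
Since $\kappa\to\omega(\Omega)$ as $\delta\to0$, Proposition \ref{low} gives the lower bound. \qed

\section{Proof of Theorem \ref{thd}}\label{sd}
We extend vectors $u\in\R^{n+1}$ by zero to $\Z$, so that $\langle\Sigma u,u\rangle=\frac1{2\pi}\int|\hat u|^2w$. We write $\ell=\log n+\log\log n$. The upper and lower bounds in (ii)--(iv) come first, and part (i) is proved in Subsection \ref{spos}.

\subsection{The upper bounds}
Let $\phi(y)=(4y(1-y))^k$ with an integer $k\ge1$. Then $\int F\phi=\sum_jv_j\xi_j$, where $v=(S\phi)*\psi$. We have
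\[
\widehat{S\phi}(\lambda)=\int_0^1\phi(y)\big(1+y(e^{\ii\lambda}-1)\big)^ndy.
\]
Integrate by parts $k$ times. The boundary terms vanish, Rodrigues' formula gives $|\phi^{(k)}|\le4^kk!$, and $|e^{\ii\lambda}-1|\ge2|\lambda|/\pi$. Hence
\begin{equation}\label{vhat}
|\hat v(\lambda)|\le\sqrt{w(\lambda)}\,\min\Big\{1,\Big(\frac{2\pi k}{n|\lambda|}\Big)^k\Big\}.
\end{equation}
If $\rho\|v\|_\infty\to0$, we may tilt with $t_j=\rho v_j$. Proposition \ref{up} then gives
\begin{equation}\label{d1}
\log p_n\le\rho^2|v|^2+Cm-\tfrac12\log\det\Big(I+\frac{\rho^2}m\Gamma\Big).
\end{equation}

\begin{lem}\label{det}
Fix $\lambda_0\in(0,\pi)$ and put $w_*(x)=\inf\{w(\lambda):x\le|\lambda|\le\lambda_0\}$. Suppose that $2k\le m$ and $\sqrt n\le m=o(n)$. There is an integer $r=O(m^2/n)$ such that, for all $\Theta>0$ and all integers $0\le s_0<m-r$,
\[
\det(I+\Theta\Gamma)\ge16^{-km}\prod_{j<m}\sigma_{2k+j}^2\prod_{s_0<s\le m-r}\frac{\Theta\,w_*(s/(n+1))}{3(n+1)} .
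\]
\end{lem}
\begin{proof}
Let $Tp=\sqrt{n+1}\,S(\phi p)$, acting on polynomials of degree less than $m$ with the $L^2$ norm. Then $T$ is a contraction and $\Gamma=T^*\Sigma T/(n+1)$. The leading coefficient $\sqrt{2j+1}\binom{2j}j$ of $P_j$ grows by a factor at most $4$ at each step. So the coefficient of $P_{2k+j}$ in $\phi P_j$ has modulus at least $4^{-k}$. The vectors $TP_l$, $l<j$, are orthogonal to $SP_{2k+j}$, and Gram--Schmidt orthogonalization gives
\begin{equation}\label{gram}
\det(T^*T)\ge16^{-km}\prod_{j<m}\sigma_{2k+j}^2 .
\end{equation}
Since $T^*T\preceq I$, the same lower bound holds for its compression to any subspace.

Because $\int y^jB_i=\frac{n!}{(n+j+1)!}(i+1)\cdots(i+j)$, each $u$ in the range of $T$ is a polynomial in $i$ of degree less than $2m$. Consider the symmetric operator on $\R^{n+1}$ given by
\[
u\mapsto\big((i+1)(n-i)(u_i-u_{i+1})+i(n+1-i)(u_i-u_{i-1})\big)_i .
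\]
It sends $i^j$ to $j(j+1)i^j$ plus terms of lower degree. So on the range of $T$ its quadratic form satisfies
\[
\sum_{i=0}^{n-1}(i+1)(n-i)(u_{i+1}-u_i)^2\le4m^2|u|^2 .
\]
Let $r=2\lceil C_1m^2/n\rceil$. Choose a subspace $W$ of the range of $T$, of dimension $m-r$, on which the first and last $r/2$ coordinates vanish. A unit vector $u\in W$ satisfies $\sum_{i\in\Z}(u_{i+1}-u_i)^2\le8/C_1$. For $C_1$ large, Parseval's identity shows that the probability measure $|\hat u|^2d\lambda/2\pi$ gives mass at most $1/3$ to $\{|\lambda|>\lambda_0\}$.

For any $s$ orthonormal vectors in $W$, the sum of the functions $|\hat u|^2$ is at most $n+1$, by Bessel's inequality. So one of these vectors gives mass at most $1/\pi$ to $\{|\lambda|<s/(n+1)\}$. It satisfies $\langle\Sigma u,u\rangle\ge w_*(s/(n+1))/3$. The same bound therefore holds for the $s$-th smallest eigenvalue of the compression of $\Sigma$ to $W$.

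Let $W'$ be spanned by the eigenvectors with $s>s_0$, and let $E=T^{-1}W'$. With subscripts denoting compressions,
\[
\det(I+\Theta\Gamma)\ge\det(\Theta\Gamma_E)=\Big(\frac\Theta{n+1}\Big)^{\dim E}\det\big((T^*T)_E\big)\det(\Sigma_{W'}).
\]
Together with \eqref{gram}, this proves the lemma.
\end{proof}

We take $\lambda_0$ so small that the hypothesis on $w$ holds on $[-\lambda_0,\lambda_0]$.

\medskip\noindent{\it Part (ii).} Choose
\begin{equation}\label{mm}
k=\lceil\alpha\rceil+2,\qquad m=\lfloor\sqrt{\alpha n\ell}\rfloor,\qquad\rho=\sqrt m\,n^{\alpha+1/2}.
\end{equation}
As $w$ is bounded, $w\le C|\lambda|^{2\alpha}$ on $[-\pi,\pi]$. By \eqref{vhat}, $|v|^2\le Cn^{-2\alpha-1}$ and $\|v\|_\infty\le\int|\hat v|\le Cn^{-\alpha-1}$. Thus $\rho^2|v|^2=O(m)$ and $\rho\|v\|_\infty\to0$.

Apply Lemma \ref{det} with $s_0=0$ and $\Theta=\rho^2/m=n^{2\alpha+1}$. Then $r=O(\log n)$, and the factor indexed by $s$ is at least $cs^{2\alpha}$. By \eqref{sig} and Stirling's formula,
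\[
\log\det(I+\Theta\Gamma)\ge2\alpha m\log m-\frac{m^3}{3n}-O(m)=\frac23\alpha m\ell-O(m),
\]
where we used $2\log m=\ell+O(1)$. Now \eqref{d1} gives
\begin{equation}\label{u2}
\log p_n\le-\tfrac13\sqrt n(\alpha\ell)^{3/2}+O(\sqrt{n\ell}).
\end{equation}

\medskip\noindent{\it Part (iii).} Put $L=n^{\beta/(1+\beta)}$, so that $(n/L)^\beta=L$, and let $k=\lfloor\delta L\rfloor$. If $\delta>0$ is fixed and small enough, then $\sqrt w\le e^{-4k}$ for $|\lambda|\le2\pi e^4k/n$. For larger $|\lambda|$ the minimum in \eqref{vhat} is at most $e^{-4k}$. Hence $\|v\|_\infty\le|v|\le Ce^{-4k}$.

Take $\rho=e^{3k}$, $m=\lfloor\sqrt{nk}/4\rfloor$, $\Theta=\rho^2/m$ and $s_0=\lfloor m/10\rfloor$. Then $r=o(m)$ and $m/L\to\infty$. So $w_*(s/(n+1))\ge e^{-o(k)}$ for $s>s_0$, and each factor in the last product of Lemma \ref{det} is at least $e^{6k-o(k)}$. By \eqref{sig}, $\sigma_{2k+j}^2\ge e^{-k/2}$ for $j<m$. Therefore
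\[
\log\det(I+\Theta\Gamma)\ge mk\big(5.4-\log16-0.5-o(1)\big)\ge2mk,
\]
and \eqref{d1} gives
\begin{equation}\label{u3}
\log p_n\le-c\sqrt n\,L^{3/2}.
\end{equation}

\subsection{The lower bounds}
We first find a shift of the noise that raises all coefficients.

\begin{lem}\label{shift}
Fix $\gamma\in(0,1]$. Let $1/n\le\lambda_1\le\pi$, and suppose that $w\ge w_0>0$ on a set $A\subset(0,\lambda_1]$ of measure $|A|\ge\gamma\lambda_1$. Put $G=e^{C_\gamma n\lambda_1}w_0^{-1/2}$, with $C_\gamma$ large enough. There is a real $g\in\ell^2(\Z)$ with
\[
\|g\|_\infty\le G,\qquad|g|^2\le nG^2,\qquad1\le\sum_j\psi_jg_{i+j}\le3\quad(0\le i\le n).
\]
\end{lem}
\begin{proof}
Let $d=\lceil100n\lambda_1/\gamma\rceil$, and let $p$ be a polynomial of degree less than $d$. The Remez inequality \cite[Section 5.1]{BE} gives $|p(0)|\le(4\lambda_1/|A'|)^d\sup_{A'}|p|$ for every $A'\subset[0,\lambda_1]$ of positive measure. Take for $A'$ the part of $A$ where $|p|$ is at most twice its average over $A$. We get $|p(0)|\le2(8/\gamma)^d|A|^{-1}\int_A|p|$.

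By the Hahn--Banach theorem, there is a real function $\zeta$ with $|\zeta|\le2(8/\gamma)^d$ and $|A|^{-1}\int_A\zeta p=p(0)$ for all such $p$. Taylor's formula gives, for $0\le i\le n$,
\[
\Big|\frac1{|A|}\int_A\zeta(\lambda)\cos(i\lambda)\,d\lambda-1\Big|\le\frac{2(8n\lambda_1/\gamma)^d}{d!}\le\frac12 .
\]
Now set $g_j=2|A|^{-1}\,\mathrm{Re}\int_A\zeta(\lambda)e^{\ii j\lambda}\hat\psi(\lambda)^{-1}d\lambda$. The first claim is immediate, the second follows from Parseval's identity and $|A|\ge\gamma/n$, and the third follows from the last display.
\end{proof}

We apply Proposition \ref{low} with all $\eps_l=\eps$ and with the tilt defined by $\E_\qq\xi_j=(C_0+2)\eps g_j$. If $\eps G\to0$, this tilt exists and satisfies \eqref{room}, and $H(\qq|\pp)\le Cn\eps^2G^2$. In Lemma \ref{flag} we take $\kappa=k=1$ and
\[
V_j=\{D\,(p(y_l))_{l\le N}:\deg p\le j\}.
\]

\medskip\noindent{\it Part (ii).} Let $m$ be as in \eqref{mm}. Take $\lambda_1=2/n$ and $A=[1/n,2/n]$, so that $G=Cn^\alpha$. Let $\eps=\sqrt m\,n^{-\alpha-1/2}$ and $q=\lceil\alpha\rceil$. Then $\eps G\to0$, $H(\qq|\pp)=O(m)$ and $N=O(m)$. On $[-\pi,\pi]$,
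\begin{equation}\label{dom}
w(\lambda)\le C\Big(\frac mn\Big)^{2\alpha}\Big(1+\Big(\frac nm\Big)^{2q}|e^{\ii\lambda}-1|^{2q}\Big).
\end{equation}
The matrix $K$ is linear and increasing in $w$. For $w=1$ it is given by \eqref{ker}. The density $|e^{\ii\lambda}-1|^{2q}$ belongs to the $q$-th forward differences of white noise, and
\[
\kB_n(\Delta^qu)=\frac{n!}{(n+q)!}\,(\kB_{n+q}u)^{(q)} .
\]
By \eqref{ker} and \eqref{sig} in degree $n+q$, the covariance kernel for this density is
\[
\preceq n^{-2q-1}\sum_{j\le n+q}e^{-j^2/(n+q)}P_j^{(q)}(y)P_j^{(q)}(z).
\]
Hence \eqref{dom} and Lemma \ref{samp}(ii) give $DKD\preceq\sum_jK_j$, where $K_j\succeq0$ has range in $V_j$ and
\[
\tr K_j\le\frac{CN}{n\eps^2}\Big(\frac mn\Big)^{2\alpha}\Big(1+\Big(\frac{j+1}m\Big)^{2q}\Big)e^{-j^2/(n+q)}\le Cm^{2\alpha}e^{-j^2/n'} .
\]
Here $1/n'=1/(n+q)-1/m^2$, so $n'=n(1+O(1/\ell))$. Lemma \ref{flag} with $L=\alpha\ell+O(1)$ bounds $\log\det(I+DKD)$ by $\frac23\sqrt n(\alpha\ell)^{3/2}+O(m)$. Therefore
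\begin{equation}\label{l2}
\log p_n\ge-\tfrac13\sqrt n(\alpha\ell)^{3/2}-O(\sqrt{n\ell}).
\end{equation}

\medskip\noindent{\it Parts (iii) and (iv).} For (iii), take $L=n^{\beta/(1+\beta)}$, $\lambda_1=2L/n$ and $A=[L/n,2L/n]$. For (iv), take $L=n$, $\lambda_1=\pi$, and a fixed set $A$ of positive measure on which $w$ is bounded away from zero. In both cases we may take $G=e^{CL}$.

Let $\eps=1/(nG)$ and $q=0$. Then $H(\qq|\pp)=O(1)$ and $N=O(\sqrt{nL})$. Since $w$ is bounded, \eqref{ker} gives $DKD\preceq\sum_jK_j$, where $K_j\succeq0$ has range in $V_j$ and $\tr K_j\le e^{CL-j^2/n}$. By Lemma \ref{flag} and Proposition \ref{low},
\begin{equation}\label{l3}
\log p_n\ge-C\sqrt n\,L^{3/2}.
\end{equation}

\subsection{Positive spectral density}\label{spos}
We now prove (i), normalizing $w(0)=1$. For a bounded spectral density $v$, let $F_v$ be the polynomial $F$ formed from the corresponding Gaussian sequence. For an interval $J\subset[0,1]$, put
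\[
R_v(J,t)=\sqrt{-2\log\pp(F_v>t\text{ on }J)} .
\]
Let $J_n=\{y:n^{-1/6}<y/(1-y)<n^{1/6}\}$. We use \cite[Proposition 3.2]{CDP}, which states that
\begin{equation}\label{bulk}
\log\pp(F_v>0\text{ on }J_n)=-(\pi b+o(1))\sqrt n
\end{equation}
when $v\equiv1$.

\medskip\noindent{\it Step 1: changing the level and adding noise.} By the Cameron--Martin formula and H\"older's inequality, translating an event for the standard Gaussian sequence by $g\in\ell^2$ changes $\sqrt{-2\log\pp}$ by at most $|g|$. If $v\ge1/2$ near $0$, Lemma \ref{shift} with $\lambda_1=2/n$ therefore gives
\begin{equation}\label{lev}
R_v(J,t_0+t)\le R_v(J,t_0)+Ct\sqrt n\qquad(t\ge0),
\end{equation}
with an absolute constant $C$.

The variables $F_v(y)$, $y\in J$, lie together with $0$ on a curve in $L^2(\pp)$ of length at most $\kL=\sup_J\|F_v(y)\|_2+\int_J\|F_v'(y)\|_2\,dy$. For such a process, Talagrand's entropy bound (see \cite[Theorem 3.8]{LS}) reads
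\begin{equation}\label{ball}
\pp\big(\sup\nolimits_J|F_v|\le t\big)\ge e^{-C(1+\kL/t)}.
\end{equation}
We have
\begin{equation}\label{der}
\E F_v'(y)^2=\frac{n^2}{2\pi}\int|e^{\ii\lambda}-1|^2\big(1-4y(1-y)\sin^2(\lambda/2)\big)^{n-1}v(\lambda)\,d\lambda .
\end{equation}
If $v\le\eta$ near $0$, this is at most $C\eta\sqrt n\,(y(1-y))^{-3/2}+C_vn^2e^{-c_vny(1-y)}$, with $C$ absolute. Hence
\begin{equation}\label{len}
\kL\le C\sqrt\eta\,n^{1/4}\int_J(y(1-y))^{-3/4}dy+O(1).
\end{equation}

Now suppose that $v\le v'$ everywhere, and that $v\ge1/2$ and $v'-v\le2\eta$ near $0$. In law, $F_{v'}$ is the independent sum of $F_v$ and $F_{v'-v}$. We require the first to exceed $t=\eta^{1/6}n^{-1/4}$ and the second to be at most $t$ in modulus. By \eqref{lev}, \eqref{ball} and \eqref{len}, for large $n$,
\begin{equation}\label{add}
R_{v'}(J,0)\le R_v(J,-1/n)+C\eta^{1/6}n^{1/4},
\end{equation}
again with $C$ absolute.

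\medskip\noindent{\it Step 2: the main interval.} Let $v_1,v_2$ be bounded spectral densities that are continuous at $0$ and equal to $1$ there. Fix a small $\eta>0$ and put $v=(1-\eta)v_11_{[-\lambda_0,\lambda_0]}$. For $\lambda_0$ small, \eqref{add} applies with $v'=v_2$.

The density $(1-\eta)v_1-v$ vanishes near $0$. By \eqref{der} and its analogue for values, the associated polynomial and its derivative have variance at most $e^{-cn^{5/6}}$ on $J_n$. By Borell's concentration inequality, its supremum norm on $J_n$ exceeds $1/n$ with probability at most $e^{-n}$. Thus
\[
\pp(F_{v_1}>0\text{ on }J_n)\le\pp(F_v>-1/n\text{ on }J_n)+e^{-n}.
\]
Combine this with \eqref{add}, once for $v_1\equiv1$ and once for $v_2\equiv1$, and let $\eta\to0$. It follows that \eqref{bulk} holds for every bounded spectral density that is continuous at $0$ and equal to $1$ there. Applied to $w$, this is the upper bound in (i).

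\medskip\noindent{\it Step 3: the end intervals.} Fix a small $\eta>0$. Let $v=(1-\eta)(1-|\lambda|/\lambda_0)_+$, with $\lambda_0$ so small that $v\le w$. By Step 2 and scaling, $v$ satisfies \eqref{bulk}. On either component $J$ of $[0,1]\setminus J_n$, \eqref{len} gives $\kL=o(n^{1/4})$. By \eqref{lev} and \eqref{ball}, for a suitable $t=o(n^{-1/4})$,
\[
R_v(J,0)\le C\sqrt{1+\kL/t}+Ct\sqrt n=o(n^{1/4}).
\]
The Fourier coefficients of $v$ are nonnegative, so $F_v$ has nonnegative covariances. Slepian's lemma now gives $\log\pp(F_v>0\text{ on }[0,1])\ge-(\pi b+o(1))\sqrt n$. Apply \eqref{add} with $v'=w$ and $J=[0,1]$, and let $\eta\to0$. This proves (i).

\begin{rem}
For i.i.d.\ normal coefficients with variance $1$ and mean $-\mu_n\le0$, formula \eqref{cdp} holds if and only if $\mu_n=o(n^{-1/4})$. Sufficiency follows from the translation bound in Step 1. For necessity, note that $F>0$ forces $\sum a_i=(n+1)\int F>0$. On this event, the likelihood ratio with respect to the centered model is at most $e^{-(n+1)\mu_n^2/2}$.
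\end{rem}

\subsection{Conclusion}
Part (ii) of Theorem \ref{thd} follows from \eqref{u2} and \eqref{l2}, since an error $O(\sqrt{n\ell})$ amounts to changing $\ell$ by $O(1)$. Part (iii) follows from \eqref{u3} and \eqref{l3}, and part (iv) is \eqref{l3} with $L=n$. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
In (a), $w$ is a nonzero nonnegative trigonometric polynomial with $w(0)=\sum_i\E a_0a_i$. Either $w(0)>0$ and part (i) applies, or $w$ has a zero of even order at $0$ and part (ii) applies. In (b), we may normalize the payoffs so that $a_i=\xi_{i+1}-\xi_i$. Then $w=4\sin^2(\lambda/2)$ and $\alpha=1$. The probability of no internal equilibrium is the sum of the values of $p_n$ for $a$ and for $-a$, and part (ii) applies to both.
\end{proof}

\section{Summary and future work}\label{sum}
Formula \eqref{cdp} extends to centered stationary Gaussian coefficients whose bounded spectral density is continuous and positive at the origin. For log-concave noise, a fixed negative bias or a spectral zero of power type introduces the scale $\sqrt n(\log n)^{3/2}$, with explicit constants.

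Our upper bounds need a bounded density, and our lower bounds need log-concavity. We do not know whether the same constants hold for discrete payoffs, such as random signs. We also do not know whether the $O(1)$ term in Theorem \ref{thd}(ii) converges, or whether there is an exact constant in part (iii).

\appendix
\section{Appendix: the underlying games}\label{app}
Consider groups of $n+1$ players drawn from a large population in which strategy $A$ has frequency $y$ and strategy $B$ has frequency $1-y$. Let $a_i$ be the gain from playing $A$ instead of $B$ when $i$ of the other $n$ players use $A$. The expected gain is $F(y)$, and the replicator equation is $\dot y=y(1-y)F(y)$; see \cite{PLN,CDP}. Internal equilibria are the zeros of $F$ in $(0,1)$. Thus $p_n$ is the probability that $A$ takes over from every interior initial state.

In Theorem \ref{thb}, $\mu$ is the gain function of a deterministic game perturbed by noise. For example, $\mu(y)=y-y_*$ with $0<y_*<1$ is a coordination game. With normal noise the theorem gives
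\[
\log p_n=-\frac{y_*^3}6\,n-\frac{\arcsin\sqrt{y_*}+o(1)}{3\sqrt2\,\pi}\sqrt n(\log n)^{3/2}.
\]

In a common-interest game, every member of a group with $k$ players of type $A$ receives the same payoff $\xi_k$, $0\le k\le n+1$. A player who switches to $A$ raises $k$ by one, so $a_i=\xi_{i+1}-\xi_i$. Here $(n+1)F$ is the derivative of the mean payoff $\kB_{n+1}\xi$. Corollary \ref{cor}(b) therefore also gives the probability that a Bernstein polynomial of degree $n+1$, with i.i.d.\ coefficients having a log-concave density, has no critical point in $(0,1)$.

\end{document}
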